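# A SHORT CONVERGENCE PROOF FOR INEXACT BLOCK-ITERATIVE PARALLEL ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Combettes' theorem on inexact block-iterative methods for consistent convex feasibility problems in Hilbert spaces asserts weak convergence when the errors are summable, the algorithm is focusing, and the control is admissible. It also gives three additional conditions for strong convergence. We prove the whole theorem from a single telescoping inequality, without the theory of quasi-Fejér sequences. One of the three conditions turns out to force termination in finitely many steps. The same inequality yields Combettes' convergence theorem for the generic inexact $\mathfrak T$-class iteration.

## 1. INTRODUCTION

Let $(S_i)_{i\in I}$ be a countable family of closed convex sets in a real Hilbert space $\mathcal H$, and consider the problem

$$\text{Find }\; x\in S=\bigcap_{i\in I}S_i. \tag{1}$$

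A block-iterative method solves (1) by activating finitely many of the sets at each iteration and moving along an average of the resulting displacements. In [10, Thm. 6.6], Combettes established the convergence of a general method of this kind, with extrapolation and computational errors. His proof shows that the averaged step is the action of an operator of class $\mathfrak T$, and then applies a theory of three types of quasi-Fejér sequences. It rests on thirteen preliminary results (Propositions 2.3, 2.4, 3.2, 3.3, 3.5, 3.7, 3.9, 3.10, 4.2, Lemma 3.1, and Theorems 3.8, 3.11, 4.3 of [10]).

For error-free steps, a direct descent inequality is now available [8, Prop. 3.8]; see also [3]. The errors, however, are still commonly handled as in [10]. One first proves that the orbit is bounded, uses the bound to obtain a perturbed inequality for squared distances, and then invokes a lemma of Robbins–Siegmund type [16], [6, Lem. 5.31]; see [11] and [14] for recent uses of such perturbed inequalities. The shortest earlier route to the full theorem that we know of combines these two ingredients with the quasi-Fejér criteria for weak and strong convergence.

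The purpose of this paper is to give a proof which bypasses that treatment of the errors. Let $h_n(y)$ be the amount by which the *exact* step from $x_n$ would decrease the squared distance to $y\in S$, and let $\tau_n$ be the total error committed from iteration $n$ onward. Then

$$\big(\|x_{n+1}-y\|+\tau_{n+1}\big)^2+h_n(y)\le\big(\|x_n-y\|+\tau_n\big)^2. \tag{2}$$

This inequality has no remainder and requires no prior bound on the orbit. Furthermore, $h_n$ is an affine function, and this one fact gives both the uniqueness of the weak cluster point and strong convergence when $S$ has nonempty interior.

These observations form the lemma of Section 2. In Section 3 it is used to prove [10, Thm. 6.6] in full. Section 4, which is not needed for that proof, derives the generic result [10, Thm. 4.3] from the same lemma, including its convergence estimate. No convergence result from the literature is used, apart from the fact that a bounded sequence in $\mathcal H$ has a weak cluster point and converges weakly if it has only one.

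**Notation.** The scalar product and norm of $\mathcal H$ are $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$. We write $B(y,\rho)$ for a closed ball, $d_S$ for the distance to $S$, and $P_S$ for the projector onto a nonempty closed convex set $S$. Weak convergence is written $\rightharpoonup$, and $\mathfrak W(x_n)_{n\ge0}$ is the set of weak sequential cluster points of $(x_n)_{n\ge0}$. The nonnegative, summable, and square summable real sequences form the sets $\ell_+$, $\ell^1$, and $\ell^2$. An operator $T\colon\mathcal H\to\mathcal H$ belongs to the class $\mathfrak T$ of [5] if $\langle y-Tx\mid x-Tx\rangle\le0$ for all $x\in\mathcal H$ and $y\in\operatorname{Fix}T$, that is, if

$$(\forall x\in\mathcal H)(\forall y\in\operatorname{Fix}T)\quad\langle y-x\mid Tx-x\rangle\ge\|Tx-x\|^2. \tag{3}$$

## 2. PERTURBED FEJÉR SEQUENCES

In the following lemma, $v_n$ is the exact step and $a_n$ is the error.

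**Lemma 2.1** *Let $\varnothing\ne S\subset\mathcal H$ and let $(x_n)_{n\ge0}$, $(v_n)_{n\ge0}$, $(a_n)_{n\ge0}$ be sequences in $\mathcal H$ such that $\sum_{n\ge0}\|a_n\|<+\infty$ and $x_{n+1}=x_n+v_n+a_n$ for every $n$. Put $\tau_n=\sum_{k\ge n}\|a_k\|$ and*

$$h_n(y)=\|x_n-y\|^2-\|x_n+v_n-y\|^2=2\langle y-x_n\mid v_n\rangle-\|v_n\|^2, \tag{4}$$

*and suppose that every $h_n$ is nonnegative on $S$. Then*

(i) *$(x_n)_{n\ge0}$ is bounded and, for every $y\in S$, $\sum_{n\ge0}h_n(y)\le(\|x_0-y\|+\tau_0)^2$.*

(ii) *If $\varliminf d_S(x_n)=0$, then $(x_n)_{n\ge0}$ converges strongly.*

(iii) *If $\mathfrak W(x_n)_{n\ge0}\subset S$, then $(x_n)_{n\ge0}$ converges weakly to a point in $S$.*

(iv) *If $\operatorname{int}S\ne\varnothing$, then $(x_n)_{n\ge0}$ converges strongly.*

*Proof.* (i): Fix $y\in S$ and put $b_n=\|x_n-y\|+\tau_n$. The triangle inequality gives $b_{n+1}\le\|x_n+v_n-y\|+\tau_n$. Since $\|x_n+v_n-y\|\le\|x_n-y\|$,

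$$b_n^2-b_{n+1}^2\ge\big(\|x_n-y\|+\tau_n\big)^2-\big(\|x_n+v_n-y\|+\tau_n\big)^2\ge h_n(y)\ge0. \tag{5}$$

This is (2). Thus $(b_n)_{n\ge0}$ is nonincreasing, so $(x_n)_{n\ge0}$ is bounded, and summing (5) gives the estimate.

(ii): By (5), the tail $\{x_m\}_{m\ge n}$ lies in $B(y,\|x_n-y\|+\tau_n)$ for every $y\in S$. Its diameter is therefore at most $2d_S(x_n)+2\tau_n$, and the sequence is Cauchy.

The last two items come from the identity

$$h_n(y)-h_n(y')=2\langle y-y'\mid v_n\rangle. \tag{6}$$

(iii): Let $y$ and $y'$ be weak cluster points. They lie in $S$, so (i) and (6) show that the series $\sum_{n\ge0}\langle y-y'\mid v_n+a_n\rangle$ converges. Hence $(\langle y-y'\mid x_n\rangle)_{n\ge0}$ converges. Its limit equals both $\langle y-y'\mid y\rangle$ and $\langle y-y'\mid y'\rangle$, whence $y=y'$.

(iv): Let $B(y,\rho)\subset S$ with $\rho>0$. When $v_n\neq0$, take $y'=y-\rho v_n/\|v_n\|$ in (6) to get $2\rho\|v_n\|\le h_n(y)$. By (i), $\sum_{n\ge0}\|x_{n+1}-x_n\|<+\infty$. □

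**Remark 2.2** The ingredients of this proof have the following origins.

- The conclusions (ii)–(iv) are known from [10, Sec. 3]. For exact Fejér sequences, (ii) goes back to [12] and (iii) to [7] and [13] (see [2] for the history). Item (iv), with the choice of $y'$ made above, goes back to Raik [15].
- Adding the tail of a summable series to restore monotonicity is a standard device for scalar recursions. A bound involving the square of the initial distance plus the total error occurs, for another method, in [1, Thm. 3.2].
- The simplification consists in adding the tail *before* squaring, so that the function $h_n$ of the exact step survives unchanged in (5). The arguments for exact sequences then apply directly, and no passage between types of quasi-Fejér monotonicity is needed.

## 3. THE BLOCK-ITERATIVE PARALLEL ALGORITHM

### 3.1. The algorithm

We consider problem (1) and the following method, which is [10, Algo. 6.1].

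**Algorithm 3.1** Let $\delta_1,\delta_2\in\,]0,1[$ and $x_0\in\mathcal H$. For $n\in\mathbb N$, set

$$x_{n+1}=x_n+\lambda_nL_n\Big(\sum_{i\in I_n}\omega_{i,n}(T_{i,n}x_n+e_{i,n})-x_n\Big), \tag{7}$$

subject to rules ①–⑤ below, in which

$$r_n=\max_{i\in I_n}\|T_{i,n}x_n-x_n\|,\quad u_n=\sum_{i\in I_n}\omega_{i,n}(T_{i,n}x_n-x_n),\quad q_n=\sum_{i\in I_n}\omega_{i,n}\|T_{i,n}x_n-x_n\|^2. \tag{8}$$

① $I_n$ is a nonempty finite subset of $I$.

② For $i\in I_n$, $T_{i,n}\in\mathfrak T$ and $\operatorname{Fix}T_{i,n}=S_i$.

③ For $i\in I_n$, the error $e_{i,n}\in\mathcal H$ vanishes if $x_n\in S_i$.

④ The weights $(\omega_{i,n})_{i\in I_n}$ are nonnegative and sum to $1$, and $\omega_{j,n}\ge\delta_1$ for some $j\in I_n$ at which the maximum $r_n$ is attained.

⑤ $\delta_2/L_n\le\lambda_n\le2-\delta_2$. Here $L_n=q_n/\|u_n\|^2$ if $x_n\notin\bigcap_{i\in I_n}S_i$ and $\sum_{i\in I_n}\omega_{i,n}\|e_{i,n}\|=0$, and $L_n=1$ otherwise.

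The next three notions are taken from [9], [4], and [10], respectively. To state them, say that a suborbit $(x_{k_n})_{n\ge0}$ is *attached to* $i\in I$ if $i\in I_{k_n}$ for every $n$ and $T_{i,k_n}x_{k_n}-x_{k_n}\to0$.

**Definition 3.2**

- The control $(I_n)_{n\ge0}$ is *admissible* if, for each $i\in I$, there is an integer $M_i\ge1$ such that $i\in I_n\cup\dots\cup I_{n+M_i-1}$ for every $n$.
- The algorithm is *focusing* if, for each $i\in I$, the limit of every weakly convergent suborbit attached to $i$ lies in $S_i$.
- The algorithm is *demicompactly regular* if, for some $i\in I$, every bounded suborbit attached to $i$ has a strong cluster point.

### 3.2. Convergence

The convergence statements under (i)–(iv) below constitute [10, Thm. 6.6]. Item (v) and the last sentence are additions.

**Theorem 3.3** *Let $S\ne\varnothing$ in (1). An orbit $(x_n)_{n\ge0}$ of Algorithm 3.1 converges weakly to a point in $S$ provided that*

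(i) *$\sum_{n\ge0}\lambda_n\|\sum_{i\in I_n}\omega_{i,n}e_{i,n}\|<+\infty$, the algorithm is focusing, and the control is admissible.*

*It converges strongly to that point if, besides (i), one of the following holds:*

(ii) *The algorithm is demicompactly regular.*

(iii) $\operatorname{int}S\ne\varnothing$.

(iv) *For some suborbit $(x_{k_n})_{n\ge0}$ and some $(\chi_n)_{n\ge0}\in\ell_+\smallsetminus\ell^2$, $r_{k_n}^2\ge\chi_nd_S(x_{k_n})$ for every $n$.*

(v) *For some suborbit $(x_{k_n})_{n\ge0}$ and some $(\chi_n)_{n\ge0}\in\ell_+\smallsetminus\ell^2$, $r_{k_n}\ge\chi_nd_S(x_{k_n})$ for every $n$.*

*Under (i) and (iv), the orbit is in fact eventually constant.*

*Proof.* Put $\mu_n=\lambda_nL_n$, $v_n=\mu_nu_n$, and $a_n=\lambda_n\sum_{i\in I_n}\omega_{i,n}e_{i,n}$. Since $L_n=1$ whenever $a_n\ne0$, (7) reads $x_{n+1}=x_n+v_n+a_n$. By (i), $\sum_{n\ge0}\|a_n\|<+\infty$.

**Step 1:** *Lemma 2.1 applies, $(r_n)_{n\ge0}\in\ell^2$, and $x_{n+1}-x_n\to0$.*

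Let $y\in S$. Averaging (3) over the block and using ④, we get

$$\langle y-x_n\mid u_n\rangle\ge q_n\ge\delta_1r_n^2. \tag{9}$$

In particular, $u_n\ne0$ if $x_n\notin\bigcap_{i\in I_n}S_i$, so $L_n$ is well defined and positive. Moreover, $L_n\|u_n\|^2\le q_n$, by definition in the first case of ⑤ and by convexity of $\|\cdot\|^2$ in the second. Hence $\|v_n\|^2\le(2-\delta_2)\mu_nq_n$. Since $\mu_n\ge\delta_2$, (4) and (9) give

$$h_n(y)\ge2\mu_nq_n-\|v_n\|^2\ge\delta_2\mu_nq_n\ge\max\Big\{\delta_1\delta_2^2r_n^2,\ \frac{\delta_2}{2}\|v_n\|^2\Big\}. \tag{10}$$

Thus Lemma 2.1 applies, and its item (i) yields $(r_n)_{n\ge0}\in\ell^2$ and $v_n\to0$. Hence $x_{n+1}-x_n=v_n+a_n\to0$.

**Step 2:** *Weak convergence.*

Let $x_{k_n}\rightharpoonup x$ and $i\in I$. By admissibility, there is an $m\in\{0,\dots,M_i-1\}$ such that $i\in I_{k_n+m}$ for infinitely many $n$. Along these $n$, Step 1 shows that $(x_{k_n+m})$ is attached to $i$ and converges weakly to $x$. The algorithm is focusing, so $x\in S_i$. Therefore $\mathfrak W(x_n)_{n\ge0}\subset S$, and Lemma 2.1(iii) applies.

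**Step 3:** *Strong convergence.*

(ii): Let $i$ be an index given by demicompact regularity. By admissibility and Step 1, the iterates $x_n$ with $i\in I_n$ form a bounded suborbit attached to $i$. It has a strong cluster point, which lies in $S$ by Step 2. Apply Lemma 2.1(ii).

(iii): Apply Lemma 2.1(iv).

(iv): By (3) and the Cauchy–Schwarz inequality, $r_n\le d_S(x_n)$. If $d_S(x_{k_n})>0$ for every $n$, then (iv) gives $\chi_n\le r_{k_n}$, which is impossible since $(r_n)_{n\ge0}\in\ell^2$. As $S$ is closed, some iterate lies in $S$. By ② and ③, the orbit is constant from then on.

(v): We have $\sum_{n\ge0}\chi_n^2d_S(x_{k_n})^2\le\sum_{n\ge0}r_n^2<+\infty$, so $\varliminf d_S(x_n)=0$. Apply Lemma 2.1(ii). □

**Remark 3.4** Let us compare this argument with earlier ones.

- The bound $h_n(y)\ge\delta_2^2q_n$ contained in (10) is the known inequality for exact steps; see [8, Prop. 3.8] and the references given there. Step 2 is the usual argument for controls with bounded gaps [4], [7], [10].
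- The estimates (89)–(90) of [10] pass through an auxiliary operator and give $(r_n^2)_{n\ge0}\in\ell^2$. Here, using only $S\ne\varnothing$ and the summability of the errors, (10) and Lemma 2.1(i) give the stronger, explicit bound
$$\sum_{n\ge0}r_n^2\le\frac{(d_S(x_0)+\tau_0)^2}{\delta_1\delta_2^2}. \tag{11}$$
This is what reduces case (iv) to finite termination, a fact that we have not found in the literature.
- Condition (v) does not force finite termination. Take $\mathcal H=\mathbb R$, the single set $S=\{0\}$, the operator $\mathrm{Id}/2$, $\lambda_n\equiv1$, $x_0=1$, and no errors. Then $x_n=2^{-n}$, so (v) holds with $\chi_n\equiv1/2$, whereas (iv) fails.

## 4. THE INEXACT $\mathfrak T$-CLASS ALGORITHM

Lemma 2.1 also gives the generic convergence theorem [10, Thm. 4.3]. Recall that $T\colon\mathcal H\to\mathcal H$ is *demicompact at* $0$ if every bounded sequence $(y_n)_{n\ge0}$ with $Ty_n-y_n\to0$ has a strong cluster point.

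**Theorem 4.1** *For every $n\in\mathbb N$, let $T_n\in\mathfrak T$, $\lambda_n\in[0,2]$, $e_n\in\mathcal H$, and*

$$x_{n+1}=x_n+\lambda_n(T_nx_n+e_n-x_n), \tag{12}$$

*where $x_0\in\mathcal H$. Let $\varnothing\ne S\subset\bigcap_{n\ge0}\operatorname{Fix}T_n$. Then $(x_n)_{n\ge0}$ converges weakly to some $x\in S$ provided that*

(i) *$\sum_{n\ge0}\lambda_n\|e_n\|<+\infty$ and $\mathfrak W(x_n)_{n\ge0}\subset S$.*

*It converges strongly to $x$ if, besides (i), one of the following holds:*

(ii) $\varliminf d_S(x_n)=0$.

(iii) $\operatorname{int}S\ne\varnothing$.

(iv) *For some strictly increasing sequence $(k_n)_{n\ge0}$ with $\sum_{n\ge0}\lambda_{k_n}(2-\lambda_{k_n})=+\infty$, all the $T_{k_n}$ equal one operator $T$, which is demicompact at $0$.*

(v) *$S$ is closed and convex, and there are $\delta\in\,]0,1[$ and $\chi\in\,]0,1]$ such that $\delta\le\lambda_n\le2-\delta$ and $\|T_nx_n-x_n\|\ge\chi d_S(x_n)$ for every $n$.*

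*In case (v), put $\theta=1-\delta^2\chi^2$, $\beta=\sup_{l,m}\|x_l-P_Sx_m\|$, and $\varepsilon_k=2\beta\lambda_k\|e_k\|+\lambda_k^2\|e_k\|^2$. Then, for $n\ge1$,*

$$\|x_n-x\|^2\le4\theta^nd_S(x_0)^2+4\sum_{k=0}^{n-1}\theta^{n-k-1}\varepsilon_k+2\sum_{k\ge n}\varepsilon_k. \tag{13}$$

*Proof.* Put $v_n=\lambda_n(T_nx_n-x_n)$ and $a_n=\lambda_ne_n$. By (3) and (4),

$$(\forall y\in S)\quad h_n(y)\ge\lambda_n(2-\lambda_n)\|T_nx_n-x_n\|^2. \tag{14}$$

So Lemma 2.1 applies. It settles (i)–(iii) and shows that the right-hand side of (14) is summable.

Under (iv), $\varliminf\|Tx_{k_n}-x_{k_n}\|=0$, so the orbit has a strong cluster point, which lies in $S$ by (i). Under (v), the right-hand side of (14) is at least $\delta^2\chi^2d_S(x_n)^2$. In both cases (ii) holds.

It remains to prove (13). The orbit is bounded, so $\beta<+\infty$. For $p=P_Sx_m$ we have $\|x_k+v_k-p\|\le\|x_k-p\|\le\beta$, and therefore

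$$\|x_{k+1}-p\|^2\le\|x_k+v_k-p\|^2+\varepsilon_k\le\|x_k-p\|^2-\delta^2\chi^2d_S(x_k)^2+\varepsilon_k. \tag{15}$$

Taking $m=n$ and summing over $k\ge n$ gives $\|x-P_Sx_n\|^2\le d_S(x_n)^2+\sum_{k\ge n}\varepsilon_k$. Hence

$$\|x_n-x\|^2\le2d_S(x_n)^2+2\|x-P_Sx_n\|^2\le4d_S(x_n)^2+2\sum_{k\ge n}\varepsilon_k. \tag{16}$$

Taking $m=k$ in (15) gives $d_S(x_{k+1})^2\le\theta d_S(x_k)^2+\varepsilon_k$. Iterating this inequality and inserting the result in (16) yields (13). □

**Remark 4.2** The derivation of (13) from (15) follows the computation in [10]. It is included so that both theorems are recovered with all their conclusions.
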